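# Optimal Synthetic Tables under the Marginally-Penalized Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginally-penalized Wasserstein (MPW) distance of Lu, Zhong and Wong adds to the joint Wasserstein distance a weighted sum of distances between marginals. For continuous data, a synthetic table with finitely many rows cannot make any of these terms vanish, and each entry of the table affects many of them. We ask whether the terms compete: how much joint accuracy must be given up for marginal accuracy?

We determine the trade-off, with sharp constants, as the number of rows grows. The marginals turn out to interact only through the weights of the rows. With equal weights there is no trade-off: for every almost everywhere continuous density on $\mathbb R^d$ with a moment of order greater than two, one table is asymptotically optimal for all $2^d-1$ marginals, and hence for every choice of penalties. With unequal weights we obtain an exact variational formula for the smallest MPW distance. When the weights are unrestricted, a trade-off is unavoidable for every such density that is positive and non-uniform on a cube. We also prove optimal simultaneous rates, at every table size, for arbitrary distributions on the cube.

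## 1 Introduction

Synthetic data are usually released as a table, and different users read different columns of it. One studies a single variable, another a pair, and a third the whole joint law. Lu, Zhong and Wong (2024) built this concern into the loss of their generative model, POTNet. Their MPW distance penalizes the error in each column, and its generalized form (their Appendix A) penalizes the error in any collection of groups of columns.

The penalties are hyperparameters. The constrained formulation in that paper, which minimizes the joint error subject to tolerances on the marginal errors, suggests that they select a point on a trade-off curve. It is not clear that such a curve exists. A count of parameters suggests that it does. An optimal approximation of a bivariate density is locally hexagonal, and $N$ rows offer only $dN$ numbers with which to arrange $\binom d2$ such patterns, to say nothing of the larger marginals. Each marginal must also carry the correct mass over long distances.

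We study the best possible table with $N$ rows, regardless of how it is produced. First, we show that every distribution on the cube, including one of mixed type, has a table with error $O(N^{-1/k})$ on all $k$-dimensional marginals. Second, for continuous data we identify exactly which leading constants can be achieved together. The answer is parametrized by one random variable, the rescaled weight of a row. Third, we deduce that the penalties are asymptotically irrelevant for equally weighted tables, whereas for freely weighted tables they matter and must grow like a power of $N$ to affect the leading order of the loss.

Section 2 collects background. Section 3 defines tables and their limiting error coefficients and discusses earlier work. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** Fix $d\ge2$ and write $[d]=\{1,\dots,d\}$. Unless stated otherwise, $S$ and $R$ are nonempty subsets of $[d]$, and $k=|S|$. We write $x_S$ for the coordinates of $x$ in $S$ and $\nu_S$ for the corresponding marginal of a measure $\nu$. The data distribution is $\mu$, and $X\sim\mu$. When densities exist, they are $p$ and $p_S$. The uniform law on a cube $B$ is $U_B$, and $U$ is the uniform law on the unit cube of the relevant dimension. The norm $\|\sigma\|_{TV}$ is the total mass of $|\sigma|$. The letter $K$ denotes constants that may change from line to line.

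**Wasserstein and MPW distances.** For positive measures of equal mass, $W_1$ is the optimal transport cost for the Euclidean distance, and $W_\infty$ is the least maximal displacement of a coupling. By Kantorovich–Rubinstein duality, $W_1$ depends only on the difference of its arguments and is subadditive. For a collection $\mathcal A$ of nonempty proper subsets of $[d]$ and penalties $\lambda_S\ge0$, the generalized MPW distance is
$$\mathcal D_{\mathcal A}(\mu,\nu)=W_1(\mu,\nu)+\sum_{S\in\mathcal A}\lambda_S W_1(\mu_S,\nu_S).$$
The original MPW distance corresponds to the collection of singletons.

**Zador's theorem.** Let $e^*_N(\alpha)$ be the least $W_1$ distance from $\alpha$ to a law with at most $N$ atoms. In dimension $k$ put $\zeta_k=\inf_N N^{1/k}e^*_N(U)$. Then $\zeta_k>0$ and $\zeta_1=1/4$. If $\alpha$ has a compactly supported density $f$ on $\mathbb R^k$, then
$$N^{1/k}e_N^*(\alpha)\to\zeta_k\Big(\int f^{k/(k+1)}\Big)^{(k+1)/k};\tag{2.1}$$
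see Graf and Luschgy (2000, Theorem 6.2).

**Hypergraph matchings.** A fractional matching assigns nonnegative weights to the edges of a hypergraph so that each vertex receives total weight at most one. We use Kahn's (1996) form of the Frankl–Rödl–Pippenger theorem. *For every $r$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If a hypergraph with edges of size at most $r$ has a fractional matching of total weight $W$, and the edges containing any two given vertices have total weight at most $\delta$, then it has at least $(1-\varepsilon)W$ disjoint edges.*

## 3 Synthetic Tables and Their Weights

### 3.1 Tables

**Definition 3.1 (Table).** A table is a finite list of rows $x_i\in\mathbb R^d$, possibly repeated, with positive weights $w_i$ summing to one. We identify it with $\nu=\sum_iw_i\delta_{x_i}$. For $\kappa\in[1,\infty]$, let $\mathcal T_{N,\kappa}$ consist of the tables with at most $N$ rows and all weights at most $\kappa/N$. The *profile* of such a table is $\sum_iw_i\delta_{(x_i,Nw_i)}$.

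Thus $\kappa=1$ gives ordinary datasets with $N$ equally weighted rows, and $\kappa=\infty$ gives all laws with at most $N$ atoms. We write $e_N(\mu_S)$ for the infimum of $W_1(\mu_S,\nu_S)$ over $\mathcal T_{N,1}$. It is the error of a dataset made for the columns in $S$ alone.

### 3.2 Error Coefficients

For a probability vector $w$ and a number $M>0$, put
$$F_k(w)=\min_{z_i\in[0,1]^k}W_1\Big(U,\sum_iw_i\delta_{z_i}\Big),\qquad \theta(w,M)=\sum_iw_i\delta_{Mw_i}.$$
For finite $\kappa$, let $\Theta_\kappa$ be the set of laws on $(0,\kappa]$. A sequence $(w^m,M_m)$ *approximates* $\theta\in\Theta_\kappa$ if $M_m\to\infty$, the numbers $M_mw_i^m$ are uniformly bounded, and $\theta(w^m,M_m)\to\theta$ weakly.

**Proposition 3.1.** *The limit $C_k(\theta)=\lim_mM_m^{1/k}F_k(w^m)$ exists and is the same for all sequences approximating $\theta$. It is bounded and weakly continuous on each $\Theta_\kappa$. With $c_k=C_k(\delta_1)$,*
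$$C_1(\theta)=\frac14\int t\,d\theta,\qquad C_k(\delta_t)=c_kt^{1/k},\qquad C_k(\theta)\ge\zeta_k\Big(\int t^{-1}d\theta\Big)^{-1/k}.\tag{3.1}$$

We call $C_k$ the *cell constant*. By Quattrocchi (2024, Theorem 1.3), $c_2=\zeta_2$. This is the classical hexagon constant, about $0.3772$.

**Definition 3.2 (Error Coefficients).** A bounded random variable $T$, defined jointly with $X$, is *$\kappa$-admissible* if $0<T\le\kappa$ and $\mathbb E[1/T]\le1$. When $\mu$ has a density, the error coefficients of $T$ are
$$\mathcal E_S(T)=\mathbb E\Big[p_S(X_S)^{-1/k}\,C_k\big(\mathcal L(T\mid X_S)\big)\Big],$$
where $\mathcal L(T\mid X_S)$ is the conditional law of $T$.

One should think of $T/N$ as the weight of the row that represents $X$. The condition $\mathbb E[1/T]\le1$ is the budget of $N$ rows.

**Related works.** The approximation of a single measure is well developed. For equal weights, Chevallier (2018) gives rates, and Quattrocchi (2024) proves the asymptotic upper bound $c_kN^{-1/k}\int f^{1-1/k}$ for a density $f$ on $\mathbb R^k$. Xu and Berger (2019) treat prescribed weights on the line. Joint profiles of positions and rescaled weights, with a cell constant depending on the law of the weights, appear in Bouchitté, Jimenez and Mahadevan (2011). We claim no novelty for the theory of one marginal, and prove the parts we need under our own hypotheses. Our contribution is to achieve the optimal constants of all the overlapping marginals with the same rows.

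Good behavior under projection is also a goal of experimental design, from Latin hypercubes (McKay, Beckman and Conover, 1979) to maximum projection designs (Joseph, Gul and Ba, 2015). He (2017, 2021) rotates lattices to improve their projections, and in certain dimensions obtains separation distances of optimal order on all of them. We borrow the idea of rotation. Those works concern filling a cube evenly, while our targets are non-uniform and dependent. Discrepancy bounds for general measures (Aistleitner, Bilyk and Nikolov, 2018) control all marginals together, but lose powers of $\log N$.

## 4 Theoretical Analysis

### 4.1 Simultaneous Convergence Rates

We begin with a bound that needs no density.

**Theorem 4.1.** *There is a universal constant $K$ such that, for every law $\mu$ on $[0,1]^d$ and every $N\ge1$, some $\nu\in\mathcal T_{N,1}$ satisfies*
$$W_1(\mu_j,\nu_j)=e_N(\mu_j)\le\frac1{2N}\quad\text{for all }j,\qquad W_1(\mu_S,\nu_S)\le\frac{Kd}{\sqrt{|S|}}\,N^{-1/|S|}\quad\text{for all }S.$$

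**Remark 4.1.** The uniform law shows that every exponent is optimal. Independent samples from a perfect generator do worse. For uniform data their error has order $N^{-1/2}$ on single columns and $\sqrt{\log N/N}$ on pairs (Ajtai, Komlós and Tusnády, 1984).

### 4.2 The Exact Trade-off

For the remaining results we assume:

**(H)** The law $\mu$ has a density that is continuous almost everywhere, and $\mathbb E\|X\|^q<\infty$ for some $q>2$.

Call $S$ *regular* if $|S|\ge2$, or if $S=\{j\}$ and $p_j$ is almost everywhere positive on a bounded interval and zero outside it. Our main result describes the achievable errors on all regular sets.

**Theorem 4.2.** *Assume (H), and let $1\le\kappa<\infty$.*

*(i) For every $\kappa$-admissible $T$ there are tables $\nu^N\in\mathcal T_{N,\kappa}$ such that*
$$N^{1/|S|}W_1(\mu_S,\nu^N_S)\to\mathcal E_S(T)\quad\text{for all regular }S.$$

*(ii) Suppose that tables $\nu^N\in\mathcal T_{N,\kappa}$ converge weakly to $\mu$ along some sequence $N\to\infty$. Then there are a subsequence and a $\kappa$-admissible $T$ such that*
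$$\liminf N^{1/|S|}W_1(\mu_S,\nu^N_S)\ge\mathcal E_S(T)\quad\text{for all regular }S.$$

This yields a Zador formula for the generalized MPW distance.

**Corollary 4.2.1.** *Assume (H), let $\kappa\in[1,\infty]$, and let $\mathcal A$ consist of regular sets. Suppose that the penalties depend on $N$ and that $\lambda_SN^{1/d-1/|S|}\to b_S\in[0,\infty)$. Then*
$$N^{1/d}\inf_{\nu\in\mathcal T_{N,\kappa}}\mathcal D_{\mathcal A}(\mu,\nu)\ \longrightarrow\ \Lambda_\kappa:=\inf_{T\ \kappa\text{-admissible}}\Big\{\mathcal E_{[d]}(T)+\sum_{S\in\mathcal A}b_S\,\mathcal E_S(T)\Big\}.$$

**Remark 4.2.** The critical size of the penalty on $S$ is $N^{1/|S|-1/d}$. Smaller penalties, and in particular fixed ones, do not affect the leading order of the loss.

### 4.3 Equal and Unrestricted Weights

When $\kappa=1$, the only admissible variable is $T\equiv1$, so nothing is left to trade. Here the univariate marginals need not be regular.

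**Theorem 4.3.** *Assume (H). There are tables $\nu^N\in\mathcal T_{N,1}$ such that $W_1(\mu_j,\nu_j^N)=e_N(\mu_j)$ for every $j$, and*
$$W_1(\mu_S,\nu^N_S)\sim e_N(\mu_S)\sim c_kN^{-1/k}\int p_S^{1-1/k}\quad\text{whenever }k=|S|\ge2.$$
*Consequently there are $\varepsilon_N\to0$ such that, for every collection $\mathcal A$ and all penalties,*
$$\mathcal D_{\mathcal A}(\mu,\nu^N)\le(1+\varepsilon_N)\inf_{\nu\in\mathcal T_{N,1}}\mathcal D_{\mathcal A}(\mu,\nu).$$

**Remark 4.3.** Simultaneous optimality can fail for categorical data. Let $\mu$ be uniform on the four points of $\{0,1\}^3$ with even sum, and let $N\equiv2\pmod 4$. Then $e_N(\mu_j)=0$, and multiplicities $N/4\pm1/2$ give $e_N(\mu)\le\sqrt2/N$. A table with exact univariate marginals has binary entries with odd total $3N/2$, so it has a row with odd sum. Hence $\|\nu-\mu\|_{TV}\ge(4\cdot\frac12+1)/N$, and $W_1(\mu,\nu)\ge3/(2N)$.

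Unrestricted weights behave differently, already for the original MPW distance.

**Theorem 4.4.** *Assume (H), with $p$ almost everywhere positive on $[0,1]^d$ and zero elsewhere. Let $\mathcal A$ be the collection of singletons, and define*
$$V(c)=\inf_t\ \mathbb E\Big[c\Big(\frac{t(X)}{p(X)}\Big)^{1/d}+\frac{t(X)}4\sum_{j=1}^d\frac{b_j}{p_j(X_j)}\Big],$$
*where $t$ ranges over bounded positive measurable functions with $\mathbb E[1/t(X)]\le1$.*

*(i) We have $V(\zeta_d)\le\Lambda_\infty\le V(c_d)$. In particular, $\Lambda_\infty=V(c_2)$ when $d=2$.*

*(ii) If $\mu$ is not uniform, no sequence $\nu^N\in\mathcal T_{N,\infty}$ satisfies both $W_1(\mu,\nu^N)\sim e^*_N(\mu)$ and $W_1(\mu_j,\nu_j^N)\sim e_N^*(\mu_j)$ for all $j$.*

**Why only the weights matter.** Choose a good point configuration for each marginal separately. A row must select one point from each configuration, with nearly equal values in shared coordinates. If the configurations are generically rotated, compatible selections are plentiful and evenly spread, and a hypergraph matching uses almost all the points. This discrete freedom is what the count of parameters overlooks. The weight of a row, in contrast, is the same in every marginal.

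The main difficulty is the unmatched fraction. It tends to zero, but it may have to travel far, at a cost much larger than $N^{-1/k}$. Lemma B.2 shows that changing a vanishing fraction of the mass repairs all the marginals together.

## 5 Concluding Remarks

For continuous data, the terms of the MPW distance compete only over the allocation of row weights. An equally weighted table can serve every group of columns as well, to first order, as a table made for that group alone.

The results concern the best table and make no claim about what POTNet training finds. Theorems 4.2–4.4 hold in fixed dimension, and their proofs give no useful rate of convergence. It would be interesting to know how large $N$ must be in terms of $d$, and which further conflicts arise for data on a lower-dimensional surface.

# Appendix

## A Properties of the Cell Constant

This section concerns one marginal at a time.

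**Lemma A.1.** *Let $k\ge2$. Let $\alpha$ and $\nu=\sum_iw_i\delta_{z_i}$ be laws on $[0,1]^k$, with $w_i\le\bar w$ and $\|\alpha-\nu\|_{TV}\le\delta$. Then there are $z_i'\in[0,1]^k$ such that*
$$W_1\Big(\alpha,\sum_iw_i\delta_{z_i'}\Big)\le K_k(\delta+\bar w)^{1-1/k}\,\bar w^{1/k}.$$

*Proof.* Take a $1/k$-Hölder surjection $H:[0,1]\to[0,1]^k$ (Milne, 1980). Transfer both laws to $[0,1]$ by the Borel map $x\mapsto\min H^{-1}(x)$, and order the rows by position. Write $\alpha=\nu-\tau+\sigma$, where $\tau$ and $\sigma$ are positive with common mass $a\le\delta/2$, and $\tau$ gives row $i$ a mass $\tau_i\le w_i$. We may assume $a>0$.

Scan the rows in order. Select row $i$ if the weight selected so far is less than $\tau_1+\dots+\tau_i$. By induction, after each step the selected weight exceeds this partial sum by a number in $[0,\bar w)$. Move each selected row to the first point where the distribution function of $\sigma$ reaches $\min(a,W_i)$, where $W_i$ is the selected weight up to and including that row.

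Before the move, the distribution function of the selected rows is within $\bar w$ of that of $\tau$. After the move, it is within $\bar w$ of that of $\sigma$. So the new law $\nu'$ satisfies $W_1(\alpha,\nu')\le2\bar w$ on $[0,1]$. Also, $(\nu'-\alpha)_+$ has mass at most $2a+\bar w$. Push an optimal plan between $(\nu'-\alpha)_+$ and $(\nu'-\alpha)_-$ forward by $H$ and apply Hölder's inequality. ∎

*Proof of Proposition 3.1.* We first construct approximating sequences. If $\theta$ has finite support, list $\lfloor m\theta(\{t\})/t\rfloor$ copies of each $t$, let $M$ be the sum of the list, and divide the list by $M$ to get $w$. For general $\theta\in\Theta_\kappa$, round up to a fine grid in $(0,\kappa]$ and diagonalize. We obtain sequences with $Mw_i\le\kappa$ and with at most $M(\int t^{-1}d\theta+o(1))$ rows.

For $k=1$ we have $F_1(w)=\frac14\sum_iw_i^2$, and all the claims follow. Let $k\ge2$. Lemma A.1 with $\alpha=U$ and $\delta=2$ gives $F_k(w)\le K\max_iw_i^{1/k}$.

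Suppose that $(w^m,M_m)$ and $(v^m,M_m)$ both approximate $\theta$. Choose finitely many disjoint intervals $(a,b]$ with $0<a<b\le(1+\varepsilon)a$, whose endpoints are not atoms of $\theta$ and whose union has $\theta$-mass at least $1-\varepsilon$. In each interval, pair the entries of $M_mw^m$ with those of $M_mv^m$ until one list is exhausted. The sum of $\min(w_i^m,v_{i'}^m)$ over all pairs is at least $(1-\varepsilon)/(1+\varepsilon)-o(1)$. Place each paired row of $w^m$ at the optimal position of its partner, and place the others arbitrarily. Since $\varepsilon$ is arbitrary, Lemma A.1 gives
$$F_k(w^m)\le F_k(v^m)+o(M_m^{-1/k}).\tag{A.1}$$

Now let $(w^m,M_m)$ and $(v^l,M_l')$ be any two approximating sequences. Let $l=l(m)$ tend to infinity along a subsequence attaining the lower limit of $(M_l')^{1/k}F_k(v^l)$, so slowly that $L=\lfloor(M_m/M_l')^{1/k}\rfloor\to\infty$. Tile the cube with $L^k$ scaled copies of the optimal configuration for $v^l$. The cost is at most $F_k(v^l)/L$. The resulting weights approximate $\theta$ at scale $M_m$, because $M_m\sim L^kM_l'$. By (A.1),
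$$\limsup_mM_m^{1/k}F_k(w^m)\le\liminf_l(M_l')^{1/k}F_k(v^l).$$
This proves that the limit exists and is independent of the sequence. Continuity follows by taking a diagonal approximating sequence. Equal weights give the formula for $\delta_t$. The last bound in (3.1) follows from the definition of $\zeta_k$ and the row count in the first paragraph. ∎

**Proposition A.1.** *Let $k\ge2$ and $\kappa<\infty$. Suppose that the profiles of tables $\nu^N\in\mathcal T_{N,\kappa}$ in $\mathbb R^k$ converge weakly to the law of $(Y,T)$, where $T>0$ and $Y$ has law $\pi$ with density $f$. Put $\theta_x=\mathcal L(T\mid Y=x)$. Then*
$$\liminf N^{1/k}W_1(\pi,\nu^N)\ge\int f(x)^{1-1/k}C_k(\theta_x)\,dx.$$

*Proof.* We use the blow-up method of Fonseca and Müller (1992). We may assume that the left side is a finite limit. Let $\gamma_N$ be optimal plans, and define
$$m_N(A)=N^{1/k}\int_{A\times\mathbb R^k}\|x-y\|\,d\gamma_N.$$
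Along a subsequence, $m_N$ converges vaguely to a finite measure $m$. It suffices to show that the density of the absolutely continuous part of $m$ is at least $f^{1-1/k}C_k(\theta_x)$ almost everywhere.

Let $B$ be the closed cube of side $\ell$ centered at $x$. By Lebesgue differentiation, for almost every $x$ with $f(x)>0$, the following hold as $\ell\to0$:

- $m(B)/\ell^k$ tends to that density, and $\pi(B)/\ell^k\to f(x)$;
- $\eta_B:=\|\pi(\cdot\mid B)-U_B\|_{TV}\to0$;
- $\theta_B:=\mathcal L(T\mid Y\in B)\to\theta_x$ weakly.

Fix such an $x$ and a cube $B$. Both $v_N:=\nu^N(B)$ and $\gamma_N(B\times B)$ tend to $\pi(B)$. Restrict $\gamma_N$ to $B\times B$, and then reduce it so that its first marginal becomes the minimum of that marginal and $v_NU_B$. Leave the remaining mass of $v_NU_B$ in place. After division by $v_N$, this transports $U_B$ to a law $\alpha$ on $B$ with
$$W_1(U_B,\alpha)\le\frac{N^{-1/k}m_N(B)}{v_N},\qquad \|\alpha-\nu^N(\cdot\mid B)\|_{TV}\le2\eta_B+o(1).$$
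The normalized weights of the rows in $B$ approximate $\theta_B$ at scale $M=Nv_N$. Apply Lemma A.1 in $B$ with $\bar w=\kappa/M$, multiply by $M^{1/k}/\ell$, and let $N\to\infty$. Since $\limsup m_N(B)\le m(B)$,
$$C_k(\theta_B)\le\frac{m(B)}{\ell\,\pi(B)^{1-1/k}}+K\eta_B^{1-1/k}.$$
Let $\ell\to0$ and use the continuity of $C_k$. ∎

## B Prescribing All Marginals of a Table

Throughout this section $r_k=n^{-1/k}$, and asymptotic notation refers to $n\to\infty$.

### B.1 Simultaneous Rounding

The first lemma uses iterated rounding in the manner of Beck and Fiala (1981).

**Lemma B.1.** *Let $\sigma$ be a positive measure on $[0,1]^d$ with integer mass $s\ge1$. There is a sum $\hat\sigma$ of $s$ unit point masses in the cube such that, for all $S$,*
$$W_1(\sigma_S,\hat\sigma_S)\le\begin{cases}75\,d\,k^{-1/2}s^{1-1/k},&k\ge2,\\ 9d\,(1+\log_2s),&k=1.\end{cases}$$
*If $\sigma\le\chi$ for a finite sum $\chi$ of unit point masses, we can take $\hat\sigma\le\chi$.*

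*Proof.* First let $\sigma=\sum_iu_i\delta_{x_i}$ be a finite sum with $u_i\in[0,1]$. We run stages $l=L,L-1,\dots,0$, where $L=\lfloor\log_2s\rfloor$. At stage $l$ put
$$y_k=\Big(\frac{2^l}{2^k\binom dk}\Big)^{1/k},$$
and divide each $[0,1]^S$ into $\max(1,\lfloor y_k\rfloor)^k$ congruent cubes.

Consider the polytope of vectors with entries in $[0,1]$ that keep the integer entries of $u$ and give every one of these cubes the same marginal mass as $u$ does. The sets with $y_k\ge1$ impose fewer than $2^l$ equations in total. The other sets only fix the total mass. A vertex of the polytope therefore has at most $2^l$ fractional entries. Replace $u$ by a vertex. After stage $0$ there is no fractional entry, because $s$ is an integer.

Stage $l$ moves mass at most $2^{l+1}$. At the first stage this follows from $s<2^{L+1}$, and afterwards from the number of fractional entries. In the marginal $S$, the mass moves within cubes of diameter at most
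$$2\sqrt k/y_k\le4e\,d\,k^{-1/2}2^{-l/k}.$$
For $k=1$ the diameter is at most $4d\,2^{-l}$. Summing over $l$ gives the two bounds with constants $8e/(1-2^{-1/2})<75$ and $8$. Indexing the sum by the points of $\chi$ gives the last assertion.

For general $\sigma$, first approximate it closely in $W_1$ by a finitely supported measure of the same mass, and split the heavy atoms. ∎

### B.2 Repairing Overlapping Marginals

The next lemma is a transport analogue of the fact that an almost $k$-wise independent law is close to a $k$-wise independent one (Alon, Goldreich and Mansour, 2003).

**Lemma B.2.** *For each $n$, let $\nu$ be a law on $[0,1]^d$ and let $\alpha^S$ be laws on $[0,1]^S$. Suppose that for every $S$:*

*(a) $W_\infty(\alpha^S,U)=O(r_k)$;*

*(b) $W_1((\alpha^S)_R,U)=o(r_k)$ for every nonempty $R\subsetneq S$;*

*(c) $\|\nu_S-\alpha^S\|_{TV}\to0$.*

*Then there are laws $\tilde\nu$ on $[0,1]^d$ with $\|\tilde\nu-\nu\|_{TV}\to0$ and $W_1(\tilde\nu_S,\alpha^S)=o(r_k)$ for all $S$.*

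*Proof.* We must show that
$$\Delta_n=\min_{\tilde\nu}\Big\{\|\tilde\nu-\nu\|_{TV}+\sum_Sr_k^{-1}W_1(\tilde\nu_S,\alpha^S)\Big\}$$
tends to zero. Write both kinds of distance in dual form and apply the minimax theorem (Sion, 1958). This gives
$$\Delta_n=\sup\Big\{\int g\,d\nu+\sum_S\int f_S\,d\alpha^S-\max(g+\Phi)\Big\},\qquad\Phi(x)=\sum_Sf_S(x_S),$$
where $g$ is continuous with $|g|\le1$, and $f_S$ is $r_k^{-1}$-Lipschitz. Subtract a constant from one $f_S$ so that $\max(g+\Phi)=0$. Then $\Phi\le1$ and $g\le-\max(\Phi,-1)$. It thus suffices to prove, uniformly over families with $\Phi\le1$, that
$$J:=\sum_S\int f_S\,d\alpha^S-\int\max(\Phi,-1)\,d\nu\le o(1).$$
We may assume $J\ge0$. Then $\sum_S\int f_S\,d\alpha^S\ge-1$, and (a) gives $\int\Phi\,dU\ge-K$. As $\Phi\le1$, it follows that $\int|\Phi|\,dU\le K$.

The individual $f_S$ may have large parts that cancel. We remove these with the Hoeffding decomposition under $U$:
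$$f_S=\sum_{R\subseteq S}f_{S,R},\qquad f_{S,R}=\sum_{A\subseteq R}(-1)^{|R\setminus A|}\,\mathbb E_U[f_S\mid x_A],$$
where empty sets are included. The function $\Phi_R=\sum_{S\supseteq R}f_{S,R}$ is the corresponding Hoeffding component of $\Phi$. Absorb the constant $\Phi_\emptyset$ into $\Phi_{[d]}$. Then $\Phi=\sum_{R\ne\emptyset}\Phi_R$, and
$$\int|\Phi_R|\,dU\le K,\qquad\operatorname{Lip}(\Phi_R)\le K/r_{|R|}.\tag{B.1}$$
For nonempty $R\subsetneq S$, conditions (a) and (b) give $W_1((\alpha^S)_R,\alpha^R)=o(r_{|S|})$, while $f_{S,R}$ is $K/r_{|S|}$-Lipschitz. Therefore
$$\sum_S\int f_S\,d\alpha^S=\sum_R\int\Phi_R\,d\alpha^R+o(1).\tag{B.2}$$

By (a) and (B.1), there is a constant $K_0\ge1$ such that each $\Phi_R$ changes by at most $K_0$ along a coupling of $U$ and $\alpha^R$. Put $G(t)=\sum_RU(|\Phi_R|>t)$, so that $\int_0^\infty G\le K$. For $t\ge2K_0$, let $\Phi_R^t$ be the truncation of $\Phi_R$ to $[-t,t]$, and let $\Phi^t=\sum_R\Phi_R^t$. Let $E$ be the set where $|\Phi_R|>t$ for some $R$. The couplings and (c) give
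$$U(E)\le G(t/2),\qquad\nu(E)\le G(t/2)+o(1).$$

Along the coupling, $\Phi_R-\Phi_R^t$ changes by at most $K_0$, and it vanishes at both ends unless $|\Phi_R|>t/2$ at the uniform end. Also, $\Phi-\Phi^t$ vanishes off $E$ and is at most $1+2^dt$ on $E$. Hence
$$\sum_R\int(\Phi_R-\Phi_R^t)\,d\alpha^R\le\int(\Phi-\Phi^t)\,dU+K_0G(t/2)\le Kt\,G(t/2).$$
For the truncated parts, (c) gives
$$\sum_R\int\Phi_R^t\,d\alpha^R\le\int\Phi^t\,d\nu+t\,o(1)\le\int\max(\Phi,-1)\,d\nu+(1+2^dt)\,\nu(E)+t\,o(1).$$
Together with (B.2), these bounds show that $J\le Kt\,G(t/2)+t\,o(1)$.

Fix $L>1$. Since $\int G\le K$, some $t\in[2K_0,2K_0L]$ satisfies $t\,G(t/2)\le K/\log L$. Thus $\limsup\Delta_n\le K/\log L$, with $K$ independent of $L$. Let $L\to\infty$. ∎

### B.3 Periodic Targets

Fix orthogonal maps $O_S$ of $\mathbb R^S$ with the following property. For every $l,j\in[d]$,
$$\sum_{R\ni j,\ |R|=l}(O_Rm_R)_j\ne0\quad\text{whenever the vectors }m_R\in\mathbb Z^R\text{ in this sum are not all zero.}\tag{B.3}$$
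Such maps exist. Take the identity for singletons and independent Haar-distributed maps for larger sets. For $l\ge2$, each of the countably many sums then has an atomless law.

Fix positive integers $M_1,\dots,M_d$. For each $S$, fix a *pattern* $Z_S$: a list of $M_k$ points of $D_S=[-\frac12,\frac12]^S$ whose sum is zero. Put $h_k=(M_k/n)^{1/k}$. The *cells* are the cubes $h_kO_S(v+D_S)$ with $v\in\mathbb Z^S$, and a cell is *interior* if it lies in $[0,1]^S$. Let $A_S$ list the points $h_kO_S(v+z)$, over interior cells and $z\in Z_S$.

Define $\alpha^S$ by giving each entry of $A_S$ mass $1/n$ and keeping Lebesgue measure on the part of $[0,1]^S$ outside the interior cells. Each cell has volume $M_k/n$, so $\alpha^S$ is a probability measure.

**Lemma B.3.** *These laws satisfy conditions (a) and (b) of Lemma B.2.*

*Proof.* Transport within cells gives (a). For (b), fix $j\in S\setminus R$, and write $O,h,D$ for $O_S,h_k,D_S$. Define a vector field $\Psi$ on $D$ by
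$$\int_D\phi\cdot\Psi=\frac1{M_k}\sum_{z\in Z_S}\int_D\int_0^1\phi\big((1-s)u+sz\big)\cdot O(z-u)\,ds\,du$$
for continuous vector fields $\phi$. It belongs to $L^1(D)$, because $u\mapsto(1-s)u+sz$ is invertible and affine for $s<1$. It has mean zero, because the pattern has sum zero. Extend it periodically.

Let $g$ be smooth, $1$-Lipschitz and independent of $x_j$. Apply the fundamental theorem of calculus in each interior cell. The other cells meeting the unit cube have total volume $O(h)$, so
$$\int g\,d(\alpha^S-U)=h\int_{[0,1]^S}\nabla g(x)\cdot\Psi(O^{-1}x/h)\,dx+O(h^2).$$
Replacing $\Psi$ by a mean-zero trigonometric polynomial within $\varepsilon$ of it in $L^1(D)$ changes the integral by $O(\varepsilon)$. Each frequency $m\ne0$ has $(Om)_j\ne0$ by (B.3). Since $\nabla g$ does not depend on $x_j$, integration in $x_j$ shows that this frequency contributes $O(h)$ to the integral. The whole expression is therefore $o(h)$, uniformly in $g$. Duality gives (b). ∎

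**Lemma B.4.** *Let $0<\varepsilon<1$. For large $n$ there are points $x^1,\dots,x^{n'}\in[0,1]^d$, with $n'\ge(1-\varepsilon)n$, and for each $S$ distinct entries $a^1_S,\dots,a^{n'}_S$ of $A_S$, such that $\|x_S^i-a_S^i\|\le\varepsilon r_k$ for all $i$ and $S$.*

*Proof.* Let $\varphi_k$ be a smooth probability density supported in the ball of radius $\varepsilon$ in $\mathbb R^k$. Put $\beta_{S,a}(x)=\varphi_k((x_S-a)/r_k)$. Its integral over $x_S$ is $1/n$. Form a hypergraph on the disjoint union of the lists $A_S$. Its edges are the selections $e=(a_S)_S$, with one entry from each list, whose weight
$$y(e)=n\int_{[0,1]^d}\prod_S\beta_{S,a_S}(x)\,dx$$
is positive. Every edge supplies a point $x$ as in the statement, so it suffices to find $(1-\varepsilon)n$ disjoint edges.

Let $G_S$ be the sum of $\beta_{S,a}$ over the pattern points of all cells, interior or not. Then $G_S(x)=\Gamma_S(O_S^{-1}x_S/h_k)$, where $\Gamma_S$ is smooth, $\mathbb Z^S$-periodic, independent of $n$, and has mean one.

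*Degrees.* The total weight at $a\in A_S$ is at most
$$n\int_{\mathbb R^S\times[0,1]^{[d]\setminus S}}\beta_{S,a}\prod_{R\ne S}G_R.$$
Expand each $\Gamma_R$ in its absolutely convergent Fourier series. The constant term contributes $1$. Any other family of frequencies $(m_R)$ has total frequency $\xi=\sum_RO_Rm_R/h_{|R|}\in\mathbb R^d$. The modulus of its contribution is that of its coefficient times
$$|\hat\varphi_k(r_k\xi_S)|\prod_{j\notin S}\Big|\int_0^1e^{2\pi i\xi_ju}\,du\Big|\le1.\tag{B.4}$$

Choose $R$ of least size $l$ with $m_R\ne0$. By (B.3), $|\xi_j|$ has exact order $n^{1/l}$ for every $j\in R$. If $R\not\subseteq S$, a factor with $j\in R\setminus S$ tends to zero. If $R\subsetneq S$, then $l<k$, so $r_k\|\xi_S\|\to\infty$ and the first factor tends to zero. The expression (B.4) does not depend on $a$. By dominated convergence, all degrees are at most $1+o(1)$, uniformly.

*Total weight.* The same expansion, with every coordinate integrated over $[0,1]$, gives $\int_{[0,1]^d}\prod_SG_S\to1$. The functions $G_S$ are bounded, and they equal $\sum_{a\in A_S}\beta_{S,a}$ except within distance $O(r_d)$ of the boundary. Hence $\sum_ey(e)=(1+o(1))n$.

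*Pairs.* Two vertices in the same list share no edge. Let $a\in A_S$ and $b\in A_R$, with $R\ne S$ and $|R|\le|S|$. The edges containing both have total weight at most
$$Kn\cdot U\big\{x:\|x_S-a\|\le r_{|S|},\ \|x_R-b\|\le r_{|R|}\big\}.$$
This is $O(r_{|R|})$ if $R\not\subseteq S$, and $O(r_{|R|}/r_{|S|})$ if $R\subsetneq S$. Both bounds tend to zero.

After division by $1+o(1)$, the weights $y$ form a fractional matching to which Kahn's theorem applies. ∎

**Proposition B.1.** *For any fixed patterns there are tables $\nu^*\in\mathcal T_{n,1}$ in $[0,1]^d$ such that*
$$W_1(\nu^*_S,\alpha^S)=o(n^{-1/k})\quad\text{for }k\ge2,\qquad W_1(\nu_j^*,U)=O(\log n/n)\quad\text{for all }j.$$

*Proof.* Apply Lemma B.4 with $\varepsilon$ tending to zero slowly. Since $n'\le n$, we can add arbitrary rows in the cube to get $\nu\in\mathcal T_{n,1}$. Modify each $\alpha^S$ by moving the atom $a_S^i$ to $x_S^i$ for every $i\le n'$. This changes it by $o(r_k)$ in $W_\infty$, so (a) and (b) still hold, and now (c) holds too. Lemma B.2 gives a law $\tilde\nu$ with $\|\tilde\nu-\nu\|_{TV}\to0$ and $W_1(\tilde\nu_S,\alpha^S)=o(r_k)$.

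Write $n\tilde\nu=n\nu-\tau+\sigma$, where $\tau\le n\nu$ and $\sigma$ are positive with equal mass $o(n)$. By adding the same multiple of $n\nu-\tau$ to both, we can make this mass a positive integer $s=o(n)$. Round both measures by Lemma B.1, keeping $\hat\tau\le n\nu$. Then $\nu^*=\nu+(\hat\sigma-\hat\tau)/n$ belongs to $\mathcal T_{n,1}$. Its marginals differ from those of $\tilde\nu$ by $O(s^{1-1/k}/n)=o(r_k)$ when $k\ge2$, and by $O(\log n/n)$ when $k=1$. ∎

## C Proofs of Theoretical Results from Section 4

### C.1 Proof of Theorem 4.1

Let $Q_j$ be the quantile function of $\mu_j$. To *recenter* column $j$ of a table, sort the rows by that column and give them consecutive intervals $I_i\subseteq[0,1]$ of lengths $w_i$. Then replace $x_{ij}$ by the value of $Q_j$ at the midpoint of $I_i$.

**Lemma C.1.** *Recentering does not increase $W_1(\mu_j,\nu_j)$, and the weighted sum of the displacements is at most $2W_1(\mu_j,\nu_j)$. For $\nu\in\mathcal T_{N,1}$ the resulting error is $e_N(\mu_j)$.*

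*Suppose further that $\{j\}$ is regular and $\kappa<\infty$. If tables $\nu^N\in\mathcal T_{N,\kappa}$ are recentered in column $j$ and their profiles converge to the law of $(X,T)$, then $NW_1(\mu_j,\nu_j^N)\to\mathcal E_{\{j\}}(T)$.*

*Proof.* The monotone coupling gives $W_1(\mu_j,\nu_j)=\sum_i\int_{I_i}|Q_j(u)-x_{ij}|\,du$, and recentering minimizes each term. The triangle inequality bounds the displacements. With equal weights the intervals do not depend on the table, so the result is optimal.

In the regular case $Q_j$ is absolutely continuous, with derivative $1/(p_j\circ Q_j)\in L^1(0,1)$. After recentering,
$$W_1(\mu_j,\nu^N_j)=\int_0^1\psi_N\,Q_j',\qquad\text{where }\psi_N(u)=\operatorname{dist}(u,\partial I_i)\text{ for }u\in I_i.$$
Since $\int_{I_i}\psi_N=w_i^2/4$, convergence of the profiles gives
$$\int_0^1N\psi_N\,g\to\tfrac14\,\mathbb E\big[T\,g(Q_j^{-1}(X_j))\big]$$
for continuous $g$. Both sides are bounded in absolute value by $\kappa\|g\|_{L^1}$, so the convergence extends to $g=Q_j'$. ∎

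*Proof of Theorem 4.1.* Apply Lemma B.1 to $N\mu$ and recenter all the columns. Each univariate error is then optimal. It is at most $1/(2N)$, because $Q_j$ has total variation at most one. For $k\ge2$,
$$W_1(\mu_S,\nu_S)\le75\,d\,k^{-1/2}N^{-1/k}+18\,kd\,(1+\log_2N)/N.$$
If $k\le\log_2N$, then $k^{3/2}(1+\log_2N)\le K\sqrt N$, so the second term has the required form. Otherwise $N^{-1/k}\ge1/2$, and the trivial bound $\sqrt k\le d\,k^{-1/2}$ suffices. ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.2.1

We first show that a small part of $\mu$ can be approximated cheaply in all marginals.

**Lemma C.2.** *Assume (H). Let $\rho\le\mu$ be a positive measure of mass $\eta>0$, and put $s=\lceil N\eta/\kappa\rceil$. There is a measure $\hat\rho$ with $s$ rows, each of weight $\eta/s$, such that*
$$W_1(\rho_S,\hat\rho_S)\le K\eta^{1/2-1/q}N^{-1/k}\quad(k\ge2),\qquad W_1(\rho_j,\hat\rho_j)\le KN^{1/q-1}.$$
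*Here $K$ depends only on $\mu,q,d$ and $\kappa$.*

*Proof.* Put $\sigma=(s/\eta)\rho$ and $A=((s/\eta)\,\mathbb E\|X\|^q)^{1/q}$. In order of decreasing $\|x\|$, split $\sigma$ into parts $\sigma_0,\sigma_1,\dots$ of masses $1,2,4,\dots$, the last of which may be a smaller integer. Replace $\sigma_0$ by a unit mass at the origin, at cost at most $A$. For $l\ge1$, Markov's inequality confines $\sigma_l$ to the ball of radius $A2^{-(l-1)/q}$. Apply Lemma B.1 in the cube circumscribing this ball.

For $k\ge2$ we have $1-1/k-1/q\ge1/2-1/q>0$, so the costs sum to at most $KAs^{1-1/k-1/q}$. For $k=1$ they sum to at most $KA$. Multiply by $\eta/s$ and use $s\ge N\eta/\kappa$. ∎

*Proof of Theorem 4.2(ii).* The profiles are tight on $\mathbb R^d\times[0,\kappa]$. The integral of $1/t$ against a profile is the number of rows divided by $N$, which is at most one. By lower semicontinuity, any subsequential limit is the law of a pair $(X,T)$ with $T$ $\kappa$-admissible.

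For $k\ge2$, apply Proposition A.1 to the marginal $S$. For a regular singleton, pass to a further subsequence attaining the lower limit, which we may assume to be finite. Recentering that column then preserves the limiting profile, and Lemma C.1 applies. ∎

*Proof of Theorem 4.2(i).* It suffices to construct tables in $\mathcal T_{N,\kappa}$ whose profiles converge to the law of $(X,T)$ and which satisfy
$$\limsup N^{1/k}W_1(\mu_S,\nu^N_S)\le\mathcal E_S(T)\quad(k\ge2),\qquad W_1(\mu_j,\nu^N_j)=o(N^{-1/2}).\tag{C.1}$$
Indeed, we then recenter all the columns. This moves the table by $o(N^{-1/2})$, which preserves the limiting profile and the first bound. Proposition A.1 turns that bound into a limit, and Lemma C.1 handles the regular singletons.

*Step 1: decomposition into pieces.* For $k\ge2$, Hölder's inequality and $q(k-1)>k$ show that $p_S^{1-1/k}$ is integrable. Since $C_k$ is bounded and continuous on $\Theta_\kappa$, rounding $T$ up to a fine grid in $(0,\kappa]$ changes $\mathcal E_S(T)$ arbitrarily little. It also preserves admissibility. By a diagonal argument, we may assume that $T$ takes finitely many values. Let $p(x,t)$ be the joint density of $(X,T)$.

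For each dyadic cube $Q\subseteq[-1/\ell,1/\ell]^d$ of side $\ell$ with $\mu(Q)>0$, put
$$a_{Q,t}=\ell^d\,\big(\inf_Qp\big)\,\mathbb P(T=t\mid X\in Q).$$
For a small $\omega>0$, create $\lfloor a_{Q,t}/(\omega t)\rfloor$ *pieces* labeled $(Q,t)$. List all the pieces as $(Q_i,t_i)$, and let $\bar p(x,t)$ be the density of $\sum_i\omega t_i\,U_{Q_i}\otimes\delta_{t_i}$. Then
$$\sum_t\bar p(x,t)\le p(x),\qquad\int\bar p(x,t)\,dx\le\mathbb P(T=t).\tag{C.2}$$
By almost everywhere continuity of $p$ and Lebesgue differentiation, $\bar p(\cdot,t)\to p(\cdot,t)$ in $L^1$ as $\ell\to0$, provided that $\omega\to0$ fast enough.

For a projected cube $B\subseteq\mathbb R^S$, let $\mathcal I_B$ index the pieces whose cubes project onto $B$. When it is nonempty, put
$$s_B=\sum_{i\in\mathcal I_B}t_i,\qquad\theta_B=\frac1{s_B}\sum_{i\in\mathcal I_B}t_i\delta_{t_i}.$$
The $S$-marginals of $\bar p(\cdot,t)$ converge in $L^1$, and hence almost everywhere along a subsequence. Given $\varepsilon>0$, dominated convergence therefore lets us fix $\ell$ and $\omega$ so that $\sum_t\|\bar p(\cdot,t)-p(\cdot,t)\|_1\le\varepsilon$ and
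$$\sum_B\ell\,(\omega s_B)^{1-1/k}C_k(\theta_B)\le\mathcal E_S(T)+\varepsilon\quad\text{for all }S\text{ with }k\ge2.\tag{C.3}$$

*Step 2: patterns.* Fix a large integer $M_0$. For $k\ge2$ and each $B$, let $w^B$ be the probability vector with $M_0$ entries equal to $t_i/(M_0s_B)$ for each $i\in\mathcal I_B$. By Proposition 3.1,
$$(M_0s_B)^{1/k}F_k(w^B)\to C_k(\theta_B)\quad\text{as }M_0\to\infty.\tag{C.4}$$
Take optimal positions for $w^B$, and replace each position $z$ by the $2^k$ points $\frac12(\pm z_1,\dots,\pm z_k)$. Each piece $i\in\mathcal I_B$ receives in this way a pattern $Z_{S,i}$ of $M_k=2^kM_0$ points with sum zero. The mixture of the uniform laws on these patterns, in proportions $t_i/s_B$, is within $\frac12F_k(w^B)$ of the uniform law on $D_S$. For singletons, use $M_1=1$ and the pattern $\{0\}$.

*Step 3: the table.* Put $n=\lfloor\omega N\rfloor$. Apply Proposition B.1 to the patterns of each piece, rescale the resulting table to $Q_i$, and give each of its $n$ rows weight $t_i/N$. By (C.2), the remainder
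$$\rho=\mu-\sum_i\frac{nt_i}N\,U_{Q_i}$$
is a positive measure, of mass $\eta\le\varepsilon+o(1)$. If $\eta>0$, approximate it by Lemma C.2.

All weights are at most $\kappa/N$. To count the rows, let $m_t\le\mathbb P(T=t)$ be the total weight of the pieces with label $t$. Since $\eta=\sum_t(\mathbb P(T=t)-m_t)$ and $t\le\kappa$,
$$N\sum_t\frac{m_t}t+\frac{N\eta}\kappa\le N\,\mathbb E[1/T]\le N.$$
The first term is the number of rows in the pieces and is an integer. So the inequality survives rounding the second term up, and the table lies in $\mathcal T_{N,\kappa}$.

*Step 4: the errors.* Fix $S$ with $k\ge2$. All pieces over $B$ use the same cells, of side $\ell h_k=2\ell(M_0/n)^{1/k}$. Transport within these cells shows that the weighted sum of their targets is within
$$\frac{ns_B}N\cdot\ell\Big(\frac{M_0}n\Big)^{1/k}F_k(w^B)=N^{-1/k}\,\ell\Big(\frac{ns_B}N\Big)^{1-1/k}(M_0s_B)^{1/k}F_k(w^B)$$
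of $(ns_B/N)U_B$. There are finitely many pieces, and each differs from its target by $o(N^{-1/k})$. For $M_0$ large enough, (C.3), (C.4) and Lemma C.2 give
$$\limsup N^{1/k}W_1(\mu_S,\nu_S^N)\le\mathcal E_S(T)+2\varepsilon+K\varepsilon^{1/2-1/q}.$$
Each univariate error is $O(\log N/N+N^{1/q-1})=o(N^{-1/2})$.

The profile of the pieces converges to the measure with density $\bar p$, and the other rows have total weight at most $\varepsilon+o(1)$. Letting $\varepsilon\to0$ slowly with $N$ gives (C.1) and convergence of the profiles. ∎

*Proof of Corollary 4.2.1.* Theorem 4.2(i) gives the upper bound for every $\kappa$, because admissible variables are bounded. Near-minimizers therefore converge to $\mu$. For finite $\kappa$, Theorem 4.2(ii), applied along a sequence attaining the lower limit, gives the lower bound.

For $\kappa=\infty$, fix $L\ge1$ and split row $i$ into $\lceil Nw_i/L\rceil$ identical rows. The measure is unchanged, and the table now lies in $\mathcal T_{N',2L}$ with $N'=\lceil(1+1/L)N\rceil$. The lower limit is thus at least $(1+1/L)^{-1}\Lambda_{2L}\ge(1+1/L)^{-1}\Lambda_\infty$. Let $L\to\infty$. ∎

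### C.3 Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* Use the recentered tables constructed for Theorem 4.2(i), with $\kappa=1$ and $T\equiv1$. Their univariate errors are optimal by Lemma C.1. For $k\ge2$, their rescaled errors converge to $\mathcal E_S(1)=c_k\int p_S^{1-1/k}\in(0,\infty)$.

Near-optimal tables for $\mu_S$ alone converge to $\mu_S$, so their profiles converge to $\mu_S\otimes\delta_1$. Proposition A.1 gives the matching lower bound for $e_N(\mu_S)$. The last assertion holds because every $\nu\in\mathcal T_{N,1}$ has $W_1(\mu_S,\nu_S)\ge e_N(\mu_S)$ for each of the finitely many sets $S$. ∎

*Proof of Theorem 4.4.* (i) The choice $T=t(X)$ gives the upper bound. Conversely, given an admissible $T$, put $t(X)=1/\mathbb E[1/T\mid X]$. This function is feasible for $V$. Jensen's inequality gives $\mathbb E[T\mid X]\ge t(X)$, and (3.1) gives
$$\mathcal E_{[d]}(T)\ge\zeta_d\,\mathbb E\big[(t(X)/p(X))^{1/d}\big].\tag{C.5}$$
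The lower bound follows. For $d=2$, recall that $c_2=\zeta_2$.

(ii) Suppose that such a sequence exists, and take every $b_j=1$. By Corollary 4.2.1, $\Lambda_\infty$ is the sum of the limits (2.1) for $\mu,\mu_1,\dots,\mu_d$. By Theorem 4.2(i), each error coefficient is at least the corresponding limit. Hence a minimizing sequence $T_m$, which we may define on one space with $X$, satisfies
$$\mathcal E_{[d]}(T_m)\to\zeta_d\big(\mathbb E\,p(X)^{-1/(d+1)}\big)^{(d+1)/d},\qquad\mathbb E\Big[\frac{T_m}{p_j(X_j)}\Big]\to a_j^2,\tag{C.6}$$
where $a_j=\int\sqrt{p_j}$. Expanding the square and using $\mathbb E[1/T_m]\le1$ gives
$$\mathbb E\Big(\sqrt{\frac{T_m}{p_j(X_j)}}-\frac{a_j}{\sqrt{T_m}}\Big)^2\le\mathbb E\Big[\frac{T_m}{p_j(X_j)}\Big]-a_j^2\to0.$$
So $T_m\to a_j\sqrt{p_j(X_j)}$ in probability for every $j$. These limits depend on different coordinates and agree almost everywhere on the cube, so they are constant. Thus every $p_j$ equals one, and $T_m\to1$ in probability.

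Now $\mathbb E|1/T_m-1|\le2\,\mathbb E(1-1/T_m)_+\to0$, so $\mathbb E[1/T_m\mid X]\to1$ in probability. By (C.5) and Fatou's lemma,
$$\liminf_m\mathcal E_{[d]}(T_m)\ge\zeta_d\,\mathbb E\,p(X)^{-1/d}.$$
Since $p(X)$ is not almost surely constant, Jensen's inequality shows that the right side is strictly larger than the limit in (C.6). This is a contradiction. ∎
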